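# Masked Bayesian Neural Networks: A Short Proof of Posterior Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2023) showed that the posterior of the masked Bayesian neural network (mBNN) concentrates around a Hölder regression function at a near minimax rate, without knowledge of the smoothness. We give a short proof of their theorem, with a smaller logarithmic factor. It needs no tests, no chaining and no comparison of empirical and population norms, and it constructs the approximating network from scratch. Beyond elementary calculus and probability, the only result quoted is Warren's bound on the number of sign patterns of polynomials. The classification and sparsity theorems for the mBNN follow from the same argument.

## 1. Introduction

A Bayesian neural network (BNN) can learn its own size from data when its prior favors sparse networks. Polson and Ročková (2018) established near minimax posterior concentration for priors that remove edges. For priors that remove nodes, Jantre et al. (2021) obtained rates for a variational approximation, and Kong et al. (2023) introduced the mBNN and proved that its exact posterior is near minimax and adaptive.

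The proof of Kong et al. (2023) rests on several substantial theorems. It takes an approximating network from Kohler and Langer (2021), with a bound on the weights that has to be extracted from their proof. It bounds entropy through VC theory and applies the testing theory of Ghosal and van der Vaart (2007) for a fixed design. It then passes to the population norm by an empirical process inequality.

In this paper, we write the likelihood ratio as $R=R^{1/2}\cdot R^{1/2}$, a device that goes back to Walker and Hjort (2001). One factor is integrated against the prior. Its expectation is a Gaussian integral, which produces the population loss directly. The other factor is replaced by its supremum. To bound that supremum, it is enough to show that no small network fits the sample much better than the truth, and a union bound does this.

The paper makes three contributions.

- We reduce the statistical part of the proof to three elementary estimates.
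- We replace the approximation theorem by an explicit network with five hidden layers. Four of them come from a single identity for the ReLU function.
- We lower the exponent of the logarithm from any $\gamma>5/2$ to $5\beta/(2\beta+d)$, and allow arbitrary constants in the depth and width.

## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$, $\mathcal X=[-1,1]^d$ and $\rho(t)=\max(t,0)$. The $\ell_p$ norm of a vector is $|\cdot|_p$, the $L^2(\mathrm P_X)$ norm is $\|\cdot\|_{2,\mathrm P_X}$, and $\mathbb I$ is the indicator. The truncation of a function $g$ is $g_{[-F,F]}=\min(\max(g,-F),F)$.

The Hölder class $\mathcal H_d^\beta$ consists of the functions on $\mathcal X$ with

$$
\sum_{|\alpha|_1<\beta}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|_1=\lfloor\beta\rfloor}\ \sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|_\infty^{\beta-\lfloor\beta\rfloor}}<\infty .
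$$

For such a function, Taylor's theorem gives a constant $C$ with

$$
\Big|f(x)-\sum_{|\alpha|_1<\beta}\frac{\partial^\alpha f(y)}{\alpha!}(x-y)^\alpha\Big|\le C|x-y|_\infty^\beta\qquad(x,y\in\mathcal X).\tag{1}
$$

### 2.2. Data generating process

The sample $\mathcal D^{(n)}=\{(X_i,Y_i)\}_{i\in[n]}$ is i.i.d., with $X_i$ drawn from an arbitrary law $\mathrm P_X$ on $\mathcal X$. In regression, $Y_i\mid X_i\sim\mathcal N(f_0(X_i),\sigma_0^2)$ with $f_0$ and $\sigma_0^2$ unknown. In binary classification, $Y_i\mid X_i\sim\operatorname{Bernoulli}(\phi(f_0(X_i)))$, where $\phi(t)=1/(1+e^{-t})$. Probability and expectation under the true law are $\mathbb P_0$ and $\mathbb E_0$.

## 3. Masked Bayesian Neural Network

We recall the model of Kong et al. (2023).

### 3.1. Masked deep neural network

A network with $L$ hidden layers is a map $A_{L+1}\circ\rho\circ A_L\circ\dots\circ\rho\circ A_1$, where each $A_l$ is affine and $\rho$ acts coordinatewise. Its parameter vector $\theta$ lists all weights and biases. Fix $C_L,C_p>0$, and consider a real-valued network on $\mathcal X$ with

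$$
L=\lceil C_L\log n\rceil\ \text{ hidden layers, each of width }\ p_n=\lceil C_p\sqrt n\rceil .
$$

A mask $\boldsymbol M=(\boldsymbol m^{(1)},\dots,\boldsymbol m^{(L)})$ multiplies the $l$-th hidden layer coordinatewise by $\boldsymbol m^{(l)}\in\{0,1\}^{p_n}$. What remains is an ordinary network with widths $s_l=|\boldsymbol m^{(l)}|_1$, whose parameters we call *active*. We write $f=f_{\boldsymbol M,\theta}$ for its output truncated to $[-F,F]$.

### 3.2. Prior and posterior distribution

Under the prior $\Pi_n$, the $L$ masking vectors, the entries of $\theta$ and the variance $\sigma^2$ are independent. For a fixed $\lambda>0$,

$$
\Pi_n(s_l=s)\propto e^{-\kappa_ns^2}\quad(s\in[p_n]),\qquad\kappa_n=(\lambda\log n)^5,\tag{2}
$$

and $\boldsymbol m^{(l)}$ is uniform given $s_l$. The entries of $\theta$ have a fixed density $\mathfrak p$ with

$$
\mathfrak p(t)\ge e^{-\log^2|t|}\quad\text{for all sufficiently large }|t|.\tag{3}
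$$

Every density in the polynomial tail class $\mathfrak P$ of Kong et al. (2023) satisfies (3). We assume neither an upper bound on the tails nor positivity on bounded sets.

The variance has a fixed prior on $(0,\sigma_{\max}^2]$ with positive density at $\sigma_0^2$, in the sense that

$$
\liminf_{t\downarrow0}\ t^{-1}\,\Pi_n(|\sigma^2-\sigma_0^2|\le t)>0.\tag{4}
$$

Kong et al. (2023) ask for a positive density, and their prior mass estimate uses this hypothesis as a linear lower bound of the type (4). A continuous positive density satisfies (4) at every $\sigma_0^2$, and an arbitrary positive density satisfies it at almost every $\sigma_0^2$. Some such reading is necessary. Appendix B shows that the theorem is false if one only asks for a pointwise positive version of the density.

Let $w=(\boldsymbol M,\theta,\sigma^2)$, omitting $\sigma^2$ in classification. Let $R(w)$ be the likelihood of the sample under $(f,\sigma^2)$ divided by its likelihood under the truth. The posterior is

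$$
\Pi_n(A\mid\mathcal D^{(n)})=\frac1{Z_n}\int_AR\,d\Pi_n,\qquad Z_n=\int R\,d\Pi_n .
$$

## 4. Theoretical optimalities

Define

$$
r_n=\Big(\frac{\log^5n}{n}\Big)^{\beta/(2\beta+d)},\qquad N_n=\Big(\frac n{\log^5n}\Big)^{d/(2\beta+d)} .
$$

The results below hold for all $C_L,C_p,\lambda>0$. They are proved in Appendix A.

### 4.1. Posterior concentration rate for nonparametric regression

**Theorem 4.1 (Regression).** *Let $0<\beta\le d$, $f_0\in\mathcal H_d^\beta$, $\|f_0\|_\infty\le F$ and $0<\sigma_0^2\le\sigma_{\max}^2$. Under the prior (2)–(4), for every $M_n\to\infty$,*

$$
\Pi_n\Big(\|f-f_0\|_{2,\mathrm P_X}+|\sigma^2-\sigma_0^2|>M_nr_n\ \Big|\ \mathcal D^{(n)}\Big)\xrightarrow{\ \mathbb P_0\ }0 .
$$

Theorem 4.1 of Kong et al. (2023) is this statement for $\beta<d$, particular constants $C_L,C_p$, and the rate $\varepsilon_n=n^{-\beta/(2\beta+d)}\log^\gamma n$ with $\gamma>5/2$. It follows because $r_n\le\varepsilon_n$ for $n\ge3$.

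**Comparison with other works.** The table shows what replaces each tool of the original proof.

| Task | Kong et al. (2023) | This paper |
|---|---|---|
| Approximation | Kohler and Langer (2021), Theorem 2, with an added weight bound | Five explicit layers (Lemmas A.1 and A.2) |
| Complexity | VC bound of Harvey et al. (2017) and Györfi et al. (2002), Theorem 9.4 | Direct count (Lemma A.5) |
| Concentration | Hellinger tests and Ghosal and van der Vaart (2007), Theorem 4 | A Gaussian integral and a union bound |
| Population norm | Györfi et al. (2002), Theorem 19.3 | Not needed |

Warren's bound already underlies the VC bound in the second row, so it is not an additional dependency.

Later results concern different priors. Kong and Kim (2025) cover Gaussian weights by a new approximation theorem, again checking the conditions of Ghosal and van der Vaart (2007). Ohn (2026) treats Gaussian weights under a path-norm constraint. Fractional posteriors need only a prior mass bound (Bhattacharya et al., 2019), a route taken for networks by Castillo and Egels (2025) and Nguyen et al. (2026). Castillo and Egels also treat the ordinary posterior under an augmented prior. Theorem 4.1 keeps both the likelihood and the prior of the mBNN unchanged.

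Several ideas in our proof are borrowed. Walker and Hjort (2001) used the square root of the likelihood ratio to prove consistency. Bounding $Z_n$ by Jensen's inequality and discarding a set of tiny prior mass are standard steps (Barron et al., 1999; Ghosal et al., 2000). The layerwise count is that of Bartlett et al. (1998) and Harvey et al. (2017).

Our network follows the usual plan of locating a cell, retrieving Taylor coefficients and evaluating a polynomial (Kohler and Langer, 2021; Lu et al., 2021). Nagler (2026) carries out this plan at the sharp uniform rate, including at fixed depth. That two layers of width $O(v)$ can store $v^2$ numbers is also known (Huang, 2003; Shen et al., 2019). Our construction is short because it needs accuracy only in $L^2(\mathrm P_X)$, allows polynomially large weights, and uses $\beta\le d$ to do all multiplications in one layer.

### 4.2. Posterior concentration rate for binary classification

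**Theorem 4.2 (Classification).** *Let $0<\beta\le d$, $f_0\in\mathcal H_d^\beta$ and $\|f_0\|_\infty\le F$. Under the prior (2)–(3), for every $M_n\to\infty$,*

$$
\Pi_n\Big(\|\phi\circ f-\phi\circ f_0\|_{2,\mathrm P_X}>M_nr_n\ \Big|\ \mathcal D^{(n)}\Big)\xrightarrow{\ \mathbb P_0\ }0 .
$$

### 4.3. Guaranteed sparsity

**Theorem 4.3 (Sparsity).** *In the setting of either theorem above,*

$$
\Pi_n\Big(\sum_{l=1}^Ls_l^2>N_n\log n\ \Big|\ \mathcal D^{(n)}\Big)\xrightarrow{\ \mathbb P_0\ }0 .
$$

Since $N_n=o(n^{d/(2\beta+d)})$, this implies the bound $\max_ls_l\le\lceil C_p(n^{d/(2\beta+d)}\log n)^{1/2}\rceil$ in Theorem 4.3 of Kong et al. (2023).

## 5. Discussion

The two factors of the likelihood ratio do separate jobs. The integrated factor measures distance from the truth and involves no complexity bound. The maximized factor measures overfitting and involves only the observed design points. This is why the empirical and population norms never have to be compared. We have not treated the extension to hierarchical composition functions given in the appendix of Kong et al. (2023).

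## A. Proofs for Main Theorems

### A.1. Additional notation

Throughout, $n$ is sufficiently large. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the truth and on the fixed ingredients of the model and prior, but not on $n$ or the sample. We write $a\lesssim b$ for $a\le Cb$. Put

$$
a_n=nr_n^2=N_n\log^5n,\qquad\mathcal W_n=\Big\{w:\sum_{l=1}^Ls_l^2\le N_n\log n\Big\}.
$$

Then $r_n=N_n^{-\beta/d}$, $a_n=o(n)$, and $N_n$ grows faster than every power of $\log n$. With $s_0=d$ and $s_{L+1}=1$, the number of active parameters is

$$
S=\sum_{l=0}^L(s_l+1)s_{l+1}\lesssim\sum_{l=1}^Ls_l^2.\tag{A.1}
$$

### A.2. Auxiliary lemmas

The first three lemmas bound the prior mass near $f_0$ from below. We begin with a network that reads a table.

**Lemma A.1.** *Let $v\in\mathbb N$, $0<\delta\le1/2$, $B\ge1$ and $y_0,\dots,y_{v^2-1}\in[-B,B]$. There is a network with two hidden layers of width at most $2v+1$ and parameters of size $O(v^2B/\delta)$ that outputs $y_{\lfloor t\rfloor}$ at every $t\in(0,v^2)$ with $\operatorname{dist}(t,\mathbb Z)\ge\delta$.*

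*Proof.* With $\Lambda=2B/\delta$, two nodes compute

$$
\rho(\Lambda u+z)-\rho(\Lambda u)=z\,\mathbb I(u>0)\qquad(|u|\ge\delta,\ |z|\le2B).\tag{A.2}
$$

Write $\lfloor t\rfloor=vi+j$ with $0\le i,j<v$. The first layer holds $t=\rho(t)$ and the pairs (A.2) for $\mathbb I(t-vk>0)=\mathbb I(i\ge k)$, $0\le k<v$. By telescoping, every function of $i$ is a linear combination of these indicators. Hence

$$
u_k=t-vi-k\quad(0\le k<v),\qquad z_0=y_{vi},\qquad z_k=y_{vi+k}-y_{vi+k-1}\quad(1\le k<v)
$$

are affine functions of the first layer. The second layer holds the pairs (A.2) for $(u_k,z_k)$, and the output is

$$
\sum_kz_k\,\mathbb I(u_k>0)=\sum_{k\le j}z_k=y_{vi+j}.
$$

Every coefficient used is $O(\Lambda v^2)$. ∎

**Lemma A.2.** *There is a network $g$ with five hidden layers of width $O(\sqrt{N_n})$ and parameters bounded by $n^C$ such that $\|g_{[-F,F]}-f_0\|_{2,\mathrm P_X}\lesssim r_n$.*

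*Proof.* Let $K=\lceil N_n^{1/d}\rceil$ and $v=\lceil(3K)^{d/2}\rceil$, so that $N_n\le v^2\lesssim N_n$. For $\tau\in(0,1)$, put $t_j=K(x_j+1)+\tau\in(0,3K)$. Call $x\in\mathcal X$ *good* if $\operatorname{dist}(t_j,\mathbb Z)\ge1/n$ for all $j\in[d]$, and *bad* otherwise. If $\tau$ is uniform, each $x$ is bad with probability at most $2d/n$. By Fubini's theorem, we can fix $\tau$ so that the bad set has $\mathrm P_X$-measure at most $2d/n$.

The label

$$
k(x)=\sum_{j=1}^d(3K)^{j-1}\lfloor t_j\rfloor\in\{0,\dots,v^2-1\}
$$

divides $\mathcal X$ into cells of side at most $1/K$. On the cell with label $k$, take the Taylor polynomial (1) of $f_0$ at a point of the cell and expand it as $\sum_{|\alpha|_1<\beta}c_{k,\alpha}x^\alpha$. Its coefficients are $O(1)$, and its error on the cell is $O(K^{-\beta})=O(r_n)$. Set $c_{k,\alpha}=0$ for unused labels.

We describe the network by its action on a good $x$.

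*Layers 1 and 2.* Use $d$ parallel copies of Lemma A.1, with $y_k=k$ and $\delta=1/n$, to compute all $\lfloor t_j\rfloor$ and hence $k(x)$.

*Layers 3 and 4.* Use one copy for each $\alpha$, with input $k(x)+1/2$, to compute $c_\alpha=c_{k(x),\alpha}$. A further $d$ nodes per layer carry the nonnegative numbers $x_j+1$ through layers 1–4.

*Layer 5.* It remains to evaluate the fixed polynomial $\sum_\alpha c_\alpha x^\alpha$ in the variables $((c_\alpha),x)$, which range over a fixed bounded set. By the polarization identity

$$
z_1\cdots z_q=\frac1{2^qq!}\sum_{e\in\{\pm1\}^q}e_1\cdots e_q\,(e_1z_1+\dots+e_qz_q)^q,
$$

it is a fixed linear combination of powers of linear forms. Replace each power by its piecewise linear interpolant on $v$ equal pieces of a fixed interval containing the range of the form. Each interpolant uses $v$ ReLU nodes with bounded coefficients and has error $O(v^{-2})$. Since $\beta\le d$, we have $v^{-2}\le N_n^{-1}\le r_n$.

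Composing the affine maps between these blocks keeps the parameters polynomial in $n$. We obtain $|g-f_0|\lesssim r_n$ at good points, and truncation does not increase the error. After truncation, the bad points contribute at most $8dF^2/n\lesssim r_n^2$ to the squared norm. ∎

**Lemma A.3.** $\ \Pi_n\big(\|f-f_0\|_{2,\mathrm P_X}\le Cr_n\big)\ge e^{-Ca_n}$.

*Proof.* Condition (3) concerns only large values. We therefore rewrite $g$ as a network with $L$ hidden layers in which every parameter is large, keeping the truncated output unchanged.

1. Append $L-6$ layers of width one carrying $\rho(g+F)$, and subtract $F$ at the output. Add a node with constant value $1$ to every hidden layer.
2. Prepend a layer with nodes $h_0=n(x_1+\dots+x_d+d+1)$ and $h_j=h_0+nx_j$, $j\in[d]$. These are nonnegative on $\mathcal X$, and $1,x_1,\dots,x_d$ are linear combinations of them with bounded coefficients. Every hidden layer now has the constant $1$ in its linear span. We may thus set each later bias equal to $n$ and absorb the difference into the weights.
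3. Duplicate every hidden node. Replace each weight $\omega$ leaving it by the weights $\omega+A$ and $-A$ leaving its two copies, where $A=n+\max|\omega|$.

All parameters now have absolute value in $[n,n^C]$. Five layers have width $O(\sqrt{N_n})=o(p_n)$, and the others have bounded width. Thus $\sum_ls_l^2\lesssim N_n$, and $S\lesssim N_n$ by (A.1). The normalizing sum in (2) is at most $1$, so these widths have prior probability at least $e^{-C\kappa_nN_n}\ge e^{-Ca_n}$.

Fix any mask with these widths, and move each active parameter by at most $\eta\le1$ from its target. For a suitable $H=n^C$, the values in layer $l$ are bounded by $H^l$, and their largest change $e_l$ satisfies $e_0=0$ and $e_l\le He_{l-1}+\eta H^l$. The output therefore changes by at most $(L+1)H^{L+1}\eta$. This is at most $r_n$ for $\eta=e^{-C\log^2n}$ with $C$ large.

By (3), each active parameter lies within $\eta$ of its target with probability at least $e^{-C\log^2n}$. All of them do so with probability at least $e^{-CN_n\log^2n}\ge e^{-a_n}$. Lemma A.2 completes the proof. ∎

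Next we count the fits that small networks can produce. This uses our one external result.

**Lemma A.4 (Warren, 1968, Theorem 3).** *Let $P_1,\dots,P_q$ be real polynomials of degree at most $k$ in $S$ variables, with $k\ge1$ and $q\ge S$. Then $(\operatorname{sign}P_j(\theta))_{j\in[q]}$ takes at most $(4ekq/S)^S$ values in $\{-1,1\}^q$ as $\theta$ ranges over $\mathbb R^S$.*

Consequently, for every $q\ge1$,

$$
\#\big\{(\mathbb I(P_j(\theta)>0))_{j\in[q]}:\theta\in\mathbb R^S\big\}\le(4ekq)^S.\tag{A.3}
$$

Indeed, choose one $\theta$ for each pattern. Subtract from all $P_j$ a positive constant smaller than every positive value they take at these points, and apply the lemma with each polynomial listed $S$ times.

**Lemma A.5.** *For any $x_1,\dots,x_n\in\mathcal X$, there is a set $\mathcal V\subset[-F,F]^n$ with $\#\mathcal V\le e^{a_n}$ such that, for every $w\in\mathcal W_n$, the vector $(f(x_i))_{i\in[n]}$ is within $2F/n$ of $\mathcal V$ in $|\cdot|_\infty$.*

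*Proof.* Fix the widths, for which there are at most $n^L$ choices. By (A.1), there are $S\lesssim N_n\log n$ active parameters. We partition $\mathbb R^S$ one layer at a time.

Consider a part on which it is fixed which nodes before layer $l$ are positive at each $x_i$. On this part, the at most $n^2$ pre-activations of layer $l$ at $x_1,\dots,x_n$ agree with polynomials of degree at most $l$ in the parameters. Split the part according to which of them are positive. At the output layer, split instead according to which of the thresholds $-F+2Fk/n$, $0\le k\le n$, are exceeded by the untruncated output at each $x_i$.

By (A.3), each of these $L+1$ rounds multiplies the number of parts by at most $n^{CS}$. On a final part, each $f(x_i)$ varies by at most $2F/n$. Taking one vector from each part gives

$$
\log\#\mathcal V\lesssim(N_n\log n)\,L\log n\lesssim N_n\log^3n=o(a_n).\qquad∎
$$

### A.3. Proof of Theorem 4.1

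Let $\Delta(w)=\|f-f_0\|_{2,\mathrm P_X}+|\sigma^2-\sigma_0^2|$. Writing $R=R^{1/2}R^{1/2}$ on $\mathcal W_n$ gives

$$
\Pi_n(\Delta>M_nr_n\mid\mathcal D^{(n)})\le\frac1{Z_n}\bigg[\sup_{\mathcal W_n}R^{1/2}\cdot\int_{\Delta>M_nr_n}R^{1/2}\,d\Pi_n+\int_{\mathcal W_n^c}R\,d\Pi_n\bigg].\tag{A.4}
$$

The supremum is measurable, because there are finitely many masks and $R$ is continuous in $(\theta,\sigma^2)$.

We prove that each of the following bounds holds with probability tending to one. Step 1 shows that, for any $b_n\to\infty$,

$$
Z_n\ge e^{-b_na_n}.\tag{A.5}
$$

Step 2 shows that

$$
\sup_{\mathcal W_n}R^{1/2}\le e^{3a_n}.\tag{A.6}
$$

Step 3 shows that

$$
\int_{\Delta>M_nr_n}R^{1/2}\,d\Pi_n\le e^{-cM_n^2a_n},\qquad\int_{\mathcal W_n^c}R\,d\Pi_n\le e^{-ca_n\log n}.\tag{A.7}
$$

With $b_n=\min(M_n,\sqrt{\log n})$, both terms in (A.4) then tend to zero, which proves the theorem.

**Step 1.** Let $\mathcal B=\{\|f-f_0\|_{2,\mathrm P_X}\le Cr_n,\ |\sigma^2-\sigma_0^2|\le1/n\}$. Lemma A.3 and (4) give $\Pi_n(\mathcal B)\ge e^{-Ca_n}$. For $w\in\mathcal B$,

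$$
\mathbb E_0[-\log R(w)]=\frac n2\bigg(\log\frac{\sigma^2}{\sigma_0^2}+\frac{\sigma_0^2}{\sigma^2}-1+\frac{\|f-f_0\|_{2,\mathrm P_X}^2}{\sigma^2}\bigg)\lesssim a_n .
$$

Let $U=\Pi_n(\mathcal B)^{-1}\int_{\mathcal B}R\,d\Pi_n$. Then $\mathbb E_0U=1$, and Jensen's inequality gives $\mathbb E_0[-\log U]\lesssim a_n$. By Markov's inequality for the nonnegative variable $U-\log U$,

$$
\mathbb P_0(-\log U>b_na_n/2)\lesssim1/b_n .
$$

Since $Z_n\ge\Pi_n(\mathcal B)\,U$, (A.5) follows.

**Step 2.** Condition on $X_1,\dots,X_n$ and take $\mathcal V$ from Lemma A.5. For $\mu\in\mathbb R^n$, let $Q(\mu)=\sum_i(Y_i-\mu_i)^2/\sigma_0^2$, and identify a function with its vector of values at the $X_i$. Then $Q_0=Q(f_0)$ has the $\chi_n^2$ distribution. Each $e^{(Q_0-Q(\mu))/2}$ is a likelihood ratio and has mean one. By Markov's inequality, a union bound and Chebyshev's inequality,

$$
\min_{\mu\in\mathcal V}Q(\mu)\ge Q_0-4a_n\qquad\text{and}\qquad|Q_0-n|\le\sqrt{na_n}
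$$

hold with conditional probability at least $1-e^{-a_n}-2/a_n$.

On this event $|Y|_2\lesssim\sqrt n$. Every fitted vector from $\mathcal W_n$ is within Euclidean distance $2F/\sqrt n$ of a point of $\mathcal V$, so moving to that point changes $Q$ by $O(1)$. Hence, throughout $\mathcal W_n$,

$$
Q(f)\ge Q_0-5a_n=:nq,\qquad\text{where }\ |q-1|\le2\sqrt{a_n/n}\to0 .
$$

Put $u=\sigma_0^2/\sigma^2$. The function $\log u-uq$ is largest at $u=1/q$, and $q-1-\log q\le(q-1)^2$ for $q$ near $1$. Therefore

$$
\begin{aligned}
2\log R(w)&=n\log u-uQ(f)+Q_0\\
&\le n(\log u-uq+q)+5a_n\\
&\le n(q-1-\log q)+5a_n\ \le\ 9a_n .
\end{aligned}
$$

The probability bound does not depend on the design, so (A.6) follows.

**Step 3.** Integrating the geometric mean of two Gaussian densities gives

$$
\mathbb E_0R(w)^{1/2}=\Bigg[\bigg(1-\frac{(\sigma^2-\sigma_0^2)^2}{(\sigma^2+\sigma_0^2)^2}\bigg)^{1/4}\int\exp\bigg(-\frac{(f-f_0)^2}{4(\sigma^2+\sigma_0^2)}\bigg)d\mathrm P_X\Bigg]^n .
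$$

We have $\sigma^2+\sigma_0^2\le2\sigma_{\max}^2$ and $(f-f_0)^2\le4F^2$. By convexity, $e^{-t/(8\sigma_{\max}^2)}\le1-ct$ for $t\in[0,4F^2]$. Applying $1-t\le e^{-t}$ to both factors, we obtain

$$
\mathbb E_0R(w)^{1/2}\le e^{-cn\Delta(w)^2}.
$$

By Fubini's theorem, the first integral in (A.7) has mean at most $e^{-cM_n^2a_n}$.

The second integral has mean $\Pi_n(\mathcal W_n^c)$. There are $p_n^L$ choices of widths, and the normalizing sum in (2) is at least $e^{-\kappa_n}$. Since $L(\log p_n+\kappa_n)\lesssim\log^6n=o(a_n)$,

$$
\Pi_n(\mathcal W_n^c)\le(p_ne^{\kappa_n})^L\,e^{-\kappa_nN_n\log n}\le e^{-ca_n\log n}.
$$

Markov's inequality gives (A.7), with $c$ halved. ∎

### A.4. Proof of Theorem 4.2

Use (A.4) with $\Delta(w)=\|\phi\circ f-\phi\circ f_0\|_{2,\mathrm P_X}$. Each step needs one change.

In Step 1, drop the condition on $\sigma^2$. The second derivative of $\log(1+e^t)$ is at most $1/4$, so $\mathbb E_0[-\log R]\le n\|f-f_0\|_{2,\mathrm P_X}^2/8$.

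In Step 2, each term of the log-likelihood is $1$-Lipschitz in $f(X_i)$. Hence $\sup_{\mathcal W_n}R\le e^{2F}\sum_{\mu\in\mathcal V}R(\mu)$, where $R(\mu)$ is the likelihood ratio for the logits $\mu$. The right side has conditional mean at most $e^{2F+a_n}$, and Markov's inequality gives (A.6).

In Step 3, use

$$
\sqrt{pp_0}+\sqrt{(1-p)(1-p_0)}\le1-\tfrac12(\sqrt p-\sqrt{p_0})^2\le1-\tfrac18(p-p_0)^2
$$

to obtain $\mathbb E_0R^{1/2}\le e^{-n\Delta^2/8}$. ∎

### A.5. Proof of Theorem 4.3

The posterior probability of $\mathcal W_n^c$ is the second term in (A.4), which was shown to tend to zero in both models. ∎

## B. The condition on the variance prior

We show that pointwise positivity of a density cannot replace (4), even for the slower rate $\varepsilon_n$. On $(0,\sigma_{\max}^2]$, take the density proportional to $\exp(-\exp(1/|t-\sigma_0^2|))$ for $t\ne\sigma_0^2$, and give it the value $1$ at $\sigma_0^2$. It is positive everywhere.

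Let $E=\{|\sigma^2-\sigma_0^2|\le\varepsilon_n\log n\}$. Since $\varepsilon_n\log n\le n^{-c}$,

$$
\mathbb E_0\int_ER\,d\Pi_n=\Pi_n(E)\lesssim\exp(-\exp(n^c)).
$$

The set $\mathcal B=\{\sigma_0^2/4\le\sigma^2\le\sigma_0^2/2\}$ has fixed positive prior mass, and $\mathbb E_0[-\log R]\lesssim n$ on it. The argument of Step 1 then gives $Z_n\ge e^{-n^2}$ with probability tending to one. Thus $\Pi_n(E\mid\mathcal D^{(n)})\to0$ in probability, and concentration fails for $M_n=\log n$.
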